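# Subtracting Two Checkpoints Removes the Logarithmic Robustness Bottleneck of GD in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a two-neuron ReLU network with training points $\pm1$, Gradient Descent (GD) is known to approach the optimal robustness margin at the rate $\Theta(1/\ln t)$. We ask whether the robust network can be read off the trajectory long before the iterates reach it, and show that it can. Consider a depth-2 ReLU network with fixed output weights, of any width and input dimension, whose loss is driven to zero by GD. If the limiting KKT point is nondegenerate, then the network whose parameters are the *difference* of iterates $2t$ and $t$ attains the limiting robustness margin up to $O(t^{-\kappa})$, for some $\kappa>0$. Nondegeneracy holds for almost every dataset if the network has no biases or the sample size is at most the dimension. In the two-neuron example the rate is $O(1/t)$, with explicit constants. We also show that this example lies exactly at a phase transition: for training points $\pm r$ with any $r<1$, or under adversarial training with an arbitrarily small radius, GD itself converges at the rate $O(1/t)$.

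## 1 Introduction

Training a classifier after it fits the data continues to move its decision boundary. For homogeneous networks, this motion leads to a Karush–Kuhn–Tucker (KKT) point of a margin maximization problem [6, 11, 13]. In favorable cases the limit is also robust to adversarial perturbations. This is useful only if the limit can be approached in a reasonable number of steps.

Smorodinsky, Gimpelson and Safran [14] gave a discouraging example. They trained $[w_1x+b_1]_+-[w_2x+b_2]_+$ on the points $\pm1$ and proved that the robustness margin of GD falls short of the optimum by $\Theta(1/\ln t)$. Their proof contains a further piece of information. The decision boundary is $(b_2-b_1)/(w_1-w_2)$, and its numerator *converges* to a constant determined by the initialization. So the obstruction is a fixed offset, which GD dilutes but never erases. Can one simply subtract it?

We study this question for networks of the form

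$$\Phi(\theta;x)=\sum_{j=1}^m a_j\,[\langle w_j,x\rangle+b_j]_+ ,\qquad x\in\mathbb R^d. \tag{1}$$

As in [14], the output weights $a_j$ are fixed, and $\theta=(w_j,b_j)_{j\le m}$ is trained by GD with a constant step size on

$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n \exp\big(-y_i\Phi(\theta;x_i)\big). \tag{2}$$

Our main result is that if the loss tends to zero and the limiting KKT point $\theta^\star$ is nondegenerate, then the iterates satisfy

$$\theta_t=\theta^\star\ln t+\xi+O(t^{-\kappa})$$

for some vector $\xi$ and some $\kappa>0$. The offset $\xi$ cancels in $\theta_{2t}-\theta_t$. This difference therefore comes within $\varepsilon$ of the limiting robustness margin after $\mathrm{poly}(1/\varepsilon)$ steps, while the iterates can require $\exp(\Omega(1/\varepsilon))$. It costs one stored checkpoint and requires no change to training. The main difficulty in the proof is that neurons may keep switching on and off forever, so the dynamics never reduce to those of a linear model.

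The expansion also shows that GD is fast without any help when $\xi$ is parallel to $\theta^\star$. We prove that this happens in the example of [14] as soon as the two points are moved any closer together.

Our general guarantee is relative to the limit of GD, which need not be the most robust classifier [4]. The exponent $\kappa$ necessarily depends on the data, and we make no claim about trained output weights.

After discussing related work, we fix notation in Section 2 and analyze the dynamics in Section 3. Section 4 contains the main theorem, and Section 5 the phase transition. Proofs are in the appendices.

### 1.1 Related work

**Implicit Bias and Slow Margin Convergence.** For linear predictors, Soudry et al. [15] proved that $\theta_t-\theta^\star\ln t$ is bounded for almost every dataset, and that it converges if the support vectors also span the data. This is the closest precedent for our expansion, and our genericity argument adapts theirs. Their extension to one layer of a ReLU network assumes that the activations eventually stop changing, which fails already for two neurons (Section 5). For homogeneous networks, convergence toward KKT directions was established in [6, 11], and for nonsmooth GD by Schechtman and Schreuder [13]. These results give no second-order term. Logarithmic lower bounds appear in [14, 15, 16].

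**Acceleration and Extrapolation.** Normalized steps, momentum and rescaling accelerate margin maximization for linear predictors [7, 12, 16] by changing the algorithm. Adversarial training of linear predictors quickly reaches a margin comparable to the training radius [2, 9]. In Corollary 5.2, an arbitrarily small radius gives the full margin quickly. Cancelling a leading error term by combining iterates is the classical idea of Richardson extrapolation; see Bach [1] for its uses in learning. Differences of checkpoints are also used empirically to edit models [5].

**Nonsmooth Dynamics.** Lai and Song [8] and Chzhen and Schechtman [3] prove convergence of bounded subgradient sequences by following them through neighborhoods of strata at several scales. Lemma B.1 is an elementary polyhedral version of that idea. Our sequence is unbounded, and boundedness of its offset is part of what must be proved. Lemma D.1 is an error bound in the style of Luo and Tseng [10].

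## 2 Preliminaries and Notation

### 2.1 Notation and Terminology

The training set is $\{(x_i,y_i)\}_{i\le n}\subset\mathbb R^d\times\{\pm1\}$, and both labels occur. We put $z_i=(x_i,1)$. Networks without biases are covered by deleting the $b_j$ and putting $z_i=x_i$. The robustness margin is

$$\gamma(\theta)=\min_i\ \inf\{\|\Delta\|:\ y_i\Phi(\theta;x_i+\Delta)\le0\}.$$

It is invariant under positive rescaling of $\theta$.

Let $q_i(\theta)=y_i\Phi(\theta;x_i)$. Its Clarke subdifferential $\partial q_i(\theta)$ consists of the vectors $(y_ia_j\sigma_{ij}z_i)_{j\le m}$, where $\sigma_{ij}$ is $1$, $0$, or any number in $[0,1]$ according as $\langle w_j,x_i\rangle+b_j$ is positive, negative, or zero. GD with step size $\eta>0$ is

$$\theta_{t+1}=\theta_t+\frac\eta n\sum_i e^{-q_i(\theta_t)}g_{i,t},\qquad g_{i,t}\in\partial q_i(\theta_t),$$

with any fixed value in $[0,1]$ for the derivative of the ReLU at zero.

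### 2.2 Preliminaries on KKT Points

**Definition 2.1.** A vector $\theta^\star$ is a *KKT point* if $q_i(\theta^\star)\ge1$ for all $i$ and

$$\theta^\star=\sum_{i\in S}\lambda_ig_i\quad\text{for some }\lambda_i\ge0,\ g_i\in\partial q_i(\theta^\star), \tag{3}$$

where $S=\{i:q_i(\theta^\star)=1\}$. It is *nondegenerate* if every representation (3) has $\lambda_i>0$ for all $i\in S$.

Nondegeneracy allows duplicated neurons, zero neurons, and training points that lie on activation boundaries. It does not require local optimality. We use the following special case of the main theorem of [13].

**Theorem 2.2 (Schechtman and Schreuder).** If $\liminf_t\min_iq_i(\theta_t)/\|\theta_t\|>0$, then every limit point of $\theta_t/\|\theta_t\|$ is a positive multiple of a KKT point.

## 3 The Optimization Dynamics of GD

### 3.1 Averaging over activation switches

A step that crosses an activation boundary can increase the loss. Over a longer window, however, the usual relation between loss decrease and squared gradient norm reappears, with a polynomially small error. Write $E_t=\eta\mathcal L(\theta_t)$ and $\alpha=1/(mn+1)$.

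**Proposition 3.1.** Suppose that $E=E_t$ is sufficiently small. Let $N=\lceil E^{-1/2}\rceil$ and $\mu_i=e^{-q_i(\theta_t)}/\sum_l e^{-q_l(\theta_t)}$. There are finitely many weights $\pi_I\ge0$ summing to one, points $p_I$, and subgradients $g_{i,I}\in\partial q_i(p_I)$ such that, with $v_I=\sum_i\mu_ig_{i,I}$,

$$\|p_I-\theta_t\|=O(E^{1/2}),\qquad \|\theta_u-\theta_t\|=O(E^{1/2})\quad(t\le u\le t+N), \tag{4}$$

$$\theta_{t+N}-\theta_t=NE\Big(\sum_I\pi_Iv_I+O(E^{1/2})\Big), \tag{5}$$

$$E_{t+N}-E=-NE^2\Big(\sum_I\pi_I\|v_I\|^2+O(E^{\alpha/2})\Big). \tag{6}$$

The threshold on $E$ and the implied constants depend only on the data and the output weights.

### 3.2 The leading term

Together with Theorem 2.2, this identifies the leading term of the iterates.

**Proposition 3.2.** There is $c_0>0$, depending only on the data and the output weights, with the following property. If $\mathcal L(\theta_t)\le\min\{1/(2n),c_0/\eta\}$ for some $t$, then $\mathcal L(\theta_t)=\Theta(1/t)$ and $\theta_t/\ln t$ converges to a KKT point $\theta^\star$.

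Both propositions are proved in Appendix C. From now on we assume that $\inf_t\mathcal L(\theta_t)=0$, which by Proposition 3.2 can be certified at a single iteration. Our object of study is the *offset*

$$\xi_t=\theta_t-\theta^\star\ln t .$$

## 4 Polynomially Fast Recovery of the Limiting Network

### 4.1 Subtracting checkpoints

**Theorem 4.1.** Run GD on (2) with any step size $\eta>0$. Suppose that $\inf_t\mathcal L(\theta_t)=0$, and let $\theta^\star=\lim_t\theta_t/\ln t$. The following are equivalent, and they all hold if $\theta^\star$ is nondegenerate.

1. The offset $\xi_t$ is bounded.
2. $\theta_t=\theta^\star\ln t+\xi+O(t^{-\kappa})$ for some $\xi$ and some $\kappa>0$.
3. $\theta_{2t}-\theta_t=\theta^\star\ln2+O(t^{-\kappa})$ for some $\kappa>0$.

When they hold,

$$\gamma(\theta_{2t}-\theta_t)\ \ge\ \gamma(\theta^\star)-O(t^{-\kappa}).$$

Moreover, the limits $\lambda_i=\lim_t\frac{\eta t}{n}e^{-q_i(\theta_t)}$, $i\in S$, exist and are multipliers in a representation (3).

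The proof, given in Appendix D, uses the potential $tE_t+\langle\theta^\star,\xi_t\rangle$. In the time variable $\ln t$, the potential decreases at a speed equal to the squared error in the KKT equation (3). Conversely, this squared error controls the distance of the potential from its limit. The convergence is therefore exponential in $\ln t$, which is polynomial in $t$.

To compare with the iterates themselves, let $\xi^\perp$ be the component of $\xi$ orthogonal to $\theta^\star$. Item 2 gives

$$\frac{\theta_t}{\|\theta_t\|}-\frac{\theta^\star}{\|\theta^\star\|}=\frac{\xi^\perp}{\|\theta^\star\|\ln t}+O\Big(\frac1{\ln^2t}\Big).$$

If $\xi^\perp=0$, then the limits $\lambda_i$ are all equal. Thus, unless $\theta^\star$ has a representation with equal multipliers, the direction of the iterates converges at exactly the rate $1/\ln t$, and subtraction gives an exponential speedup.

We next show that nondegeneracy is typical. Say that $\theta^\star$ has a *plateau* if $\Phi(\theta^\star;\cdot)$ is identically $1$ or identically $-1$ on a nonempty open set.

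**Proposition 4.2.** Fix the labels and the output weights. For almost every $(x_1,\dots,x_n)$, every KKT point without a plateau is nondegenerate. No KKT point has a plateau if the network has no biases, or if the $x_i$ are linearly independent.

The hypothesis in Theorem 4.1 cannot simply be dropped, and no single exponent works for all datasets.

**Example 4.3.** Take two neurons without biases, with $a_1=-a_2=1$, initialized at $w_1=-w_2=(1,0)$. Label $(1,0)$ and $(1+\nu,1)$ by $+1$, and their negatives by $-1$. Then $\gamma(\theta^\star)=1$, and $1-\gamma(\theta_{2t}-\theta_t)$ is $\Theta(t^{-2\nu})$ for $\nu>0$ and $\Theta(1/\ln^2t)$ for $\nu=0$.

### 4.2 Non-asymptotic analysis

We now return to the network $[w_1x+b_1]_+-[w_2x+b_2]_+$. We call a run *standard* if $\eta\le1/2$, the biases start at zero, and $w_2(0)<0<w_1(0)$.

**Theorem 4.4.** Consider a standard run on the examples $(1,1)$ and $(-1,-1)$, and let $W=\max_j|w_j(0)|$. For all $t\ge e^W/\eta$,

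$$1-\gamma(\theta_{2t}-\theta_t)\le\frac{2e^W}{\eta t}.$$

The proof is in Appendix E. For $w_1(0)\in(2.7,3)$, $w_2(0)\in(-0.5,0)$, $\eta\le0.3$ and $t\ge7/\eta$, Theorem 5.2 of [14] bounds the gap of $\theta_t$ from below by $1/(25+5\ln(1+4\eta t))$. A gap of $10^{-3}$ then requires $\eta t>10^{84}$. On the same run, the difference of checkpoints attains this gap once $\eta t\ge41{,}000$.

## 5 When Subtraction Is Unnecessary

Finally, we move the two training points from $\pm1$ to $\pm r$. The optimal robustness margin is then $r$.

**Theorem 5.1.** For every standard run on the examples $(r,1)$ and $(-r,-1)$,

$$r-\gamma(\theta_t)=\begin{cases}O(1/t), & 0<r<1,\\[4pt] \dfrac{|w_1(0)+w_2(0)|+o(1)}{2\ln t}, & r\ge1.\end{cases}$$

The case $r=1$ is due to [14]. The transition is governed by the sign of $\langle(r,1),(-r,1)\rangle=1-r^2$. When $r\ge1$, each neuron stays inactive on the oppositely labeled point, and part of its initialization is preserved forever. When $r<1$, learning its own point turns the neuron on at the other point, whose gradient turns it off again. This pins the breakpoint to that point and erases the initialization. Under the usual convention that the ReLU has derivative $0$ at zero, the switching never stops. The proof is in Appendix E.

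**Corollary 5.2.** Keep the points at $\pm1$, and perform a standard run on the adversarial loss $\frac12\sum_i\max_{|\Delta|\le\varepsilon}\exp(-y_i\Phi(\theta;x_i+\Delta))$. For every $\varepsilon\in(0,1)$, we have $1-\gamma(\theta_t)=O(1/t)$.

## A Appendix-specific Notation

The $M=mn$ pre-activations $h_{ij}(\theta)=\langle w_j,x_i\rangle+b_j$ are linear forms in $\theta$. Their signs, in $\{-,0,+\}$, make up the *pattern* of $\theta$, which determines every $\partial q_i(\theta)$. For a collection $H$ of these forms, $T_H$ is their common kernel. We write $T(p)$ for the common kernel of the forms that vanish at $p$.

We say that $\theta$ *refines* $p$ if every form that is nonzero at $p$ has the same sign at $\theta$. All points sufficiently close to $p$ refine it. Three facts follow directly from the formula for $\partial q_i$.

- **(F1)** $\langle g,\theta\rangle=q_i(\theta)$ for every $g\in\partial q_i(\theta)$.
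- **(F2)** If $\theta$ refines $p$, then $\partial q_i(\theta)\subseteq\partial q_i(p)$ and $p\in T(\theta)$.
- **(F3)** All elements of $\partial q_i(p)$ have the same orthogonal projection onto $T(p)$.

The constant $G$ bounds the norms of all subgradients, so each $q_i$ is $G$-Lipschitz. The positive constants $c,C$ may change from line to line.

## B Auxiliary Lemmas

The first lemma is a chain rule for arbitrary discrete paths. The trivial bound on its error is $O(\delta N)$, and we save a power of $N$.

**Lemma B.1.** Let $N$ be sufficiently large, and let $\theta_0,\dots,\theta_N$ be any points with $\|\theta_{u+1}-\theta_u\|\le\delta$. There are a partition of $\{0,\dots,N-1\}$ into intervals $I$ and points $p_I$ such that $\|p_I-\theta_0\|\le C\delta N$ and $\theta_u$ refines $p_I$ for all $u\in I$. Moreover, for every $i$ and every choice of $g_I\in\partial q_i(p_I)$,

$$\Big|q_i(\theta_N)-q_i(\theta_0)-\sum_I\langle g_I,\Delta_I\rangle\Big|\le C\delta N^{1-\alpha},\qquad\text{where }\Delta_I=\sum_{u\in I}(\theta_{u+1}-\theta_u).$$

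*Proof.* Choose $K\ge1$ that bounds the norms of all the forms and satisfies $\operatorname{dist}(\theta,T_H)\le K\max_{h\in H}|h(\theta)|$ for all $\theta$ and all nonempty $H$. Let $R=N^\alpha$ and $\delta_k=\delta R^k$. We take $N$ large enough that $R\ge2K^2$.

Given an index $u$, let $k\in\{0,\dots,M\}$ be the largest number such that at least $k$ forms satisfy $|h(\theta_u)|\le\delta_k$. By maximality, exactly $k$ forms do so, and all the others satisfy $|h(\theta_u)|>\delta_{k+1}$. Call the collection $H$ of these $k$ forms the *label* of $u$.

We construct the intervals from left to right. An interval that starts at $u$, with label $H$ of size $k$, ends at the last index $u'\le N-1$ such that

$$u'-u\le \frac{R^{k+1}}{2K}\qquad\text{and}\qquad|h(\theta_{u'})|\le\delta_k\ \text{ for all }h\in H.$$

The index $u$ itself qualifies. Let $p_I$ be the projection of $\theta_u$ onto $T_H$, so that $\|p_I-\theta_u\|\le K\delta_k\le K\delta N$. A form outside $H$ changes by at most $\delta_{k+1}/2$ between $\theta_u$ and $p_I$, and likewise between $\theta_u$ and any point indexed by $I$. Hence $T(p_I)=T_H$, and all points indexed by $I$ refine $p_I$.

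Both $\theta_u$ and $\theta_{u'}$ lie within $K\delta_k$ of $T_H$. By (F1)–(F3), each of them satisfies $|q_i(\theta)-\langle g_I,\theta\rangle|\le2GK\delta_k$. Including the last step, whose length is at most $\delta\le\delta_k$, we get

$$|q_i(\theta_{u'+1})-q_i(\theta_u)-\langle g_I,\Delta_I\rangle|\le C\delta_k.$$

Two intervals with the same label $H$ start more than $R^{k+1}/(2K)$ apart, since otherwise the first would have extended to the start of the second. Their total error is therefore at most

$$C\delta R^k\Big(1+\frac{2KN}{R^{k+1}}\Big)\le \frac{C\delta N}{R},$$

where we used $R^k\le R^M=N/R$. Summing over the at most $2^M$ labels proves the lemma. ∎

The second lemma transfers parameter bounds to the robustness margin. It needs no regularity of the decision boundary.

**Lemma B.2.** If $\min_iq_i(\theta^\star)>0$, there is $C$ such that $\gamma(\theta)\ge\gamma(\theta^\star)-C\|\theta-\theta^\star\|$ for all $\theta$.

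*Proof.* Fix $i$, and let $f=y_i\Phi(\theta^\star;\cdot)$ and $\gamma=\gamma(\theta^\star)<\infty$. The function $f$ is positive on the open ball of radius $\gamma$ around $x_i$. Let $Q$ be a closed cube containing this ball. The set $Q\cap\{f\ge0\}$ is a finite union of polytopes on each of which $f$ is affine. Let $c>0$ be the smallest positive value of $f$ at their vertices.

Write a point $x$ of the ball as a convex combination of the vertices of one such polytope. Let $s$ be the total weight of the vertices at which $f>0$, so that $f(x)\ge cs$. If $s<1$, then $x$ is within $s\operatorname{diam}Q$ of a zero of $f$, and hence $s\operatorname{diam}Q\ge\gamma-\|x-x_i\|$. This inequality also holds if $s=1$. Thus

$$f(x)\ge \frac{c\,(\gamma-\|x-x_i\|)}{\operatorname{diam}Q}.$$

Since $|\Phi(\theta;x)-\Phi(\theta^\star;x)|\le C\|\theta-\theta^\star\|$ on $Q$, the claim follows. ∎

**Lemma B.3.** There are finitely many KKT points.

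*Proof.* Fix the pattern of $\theta^\star$ and the set $S$. By (F3), the projections $\hat g_i$ of $\partial q_i(\theta^\star)$ onto $T(\theta^\star)$ are determined. Projecting (3) shows that $\theta^\star\in\operatorname{span}\{\hat g_i:i\in S\}$, and (F1) gives $\langle\hat g_i,\theta^\star\rangle=1$ for $i\in S$. At most one vector has both properties. ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

As long as $E_u\le2E$, each step has length at most $\delta=2GE$. The displacement within the window is then at most $N\delta=O(E^{1/2})$, which for small $E$ keeps the next value of $E_u$ below $2E$. By induction this holds throughout the window. In particular,

$$e^{-q_i(\theta_u)}=e^{-q_i(\theta_t)}\big(1+O(E^{1/2})\big)\qquad(t\le u\le t+N).$$

Apply Lemma B.1 to $\theta_t,\dots,\theta_{t+N}$. This gives (4). Let $\pi_I=|I|/N$, and let $g_{i,I}$ be the average of $g_{i,u}$ over $u\in I$. By (F2) and convexity, $g_{i,I}\in\partial q_i(p_I)$. Summing the updates over $I$ gives

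$$\Delta_I=|I|\,E\,\big(v_I+O(E^{1/2})\big),$$

which implies (5). Finally, a Taylor expansion of the exponential and Lemma B.1 yield

$$\begin{aligned}E_{t+N}-E&=-E\sum_i\mu_i\big(q_i(\theta_{t+N})-q_i(\theta_t)\big)+O(N^2E^3)\\&=-E\sum_I\langle v_I,\Delta_I\rangle+O(N^{1-\alpha}E^2+N^2E^3).\end{aligned}$$

Since $N^{-\alpha}\le E^{\alpha/2}$ and $NE=O(E^{1/2})$, this is (6). ∎

### C.2 Proof of Proposition 3.2

For each pattern that contains a point with $\min_iq_i>0$, fix one such point $p'$. If $p$ has this pattern and $v$ is a convex combination of elements of the sets $\partial q_i(p)$, then $\langle v,p'\rangle\ge\min_iq_i(p')$ by (F1). There are finitely many patterns, so $\|v\|\ge c$ uniformly over all $p$ with $\min_iq_i(p)>0$.

Suppose that the hypothesis holds at time $t$. Then $q_i(\theta_t)\ge\ln2$ for all $i$. For small $c_0$, (4) shows that $\min_iq_i(p_I)>0$, and therefore $c\le\|v_I\|\le G$. By (6),

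$$cN\le \frac1{E_{t+N}}-\frac1{E_t}\le CN.$$

The hypothesis thus holds again at time $t+N$. Iterating over consecutive windows and using (4) gives $E_t=\Theta(1/t)$.

It follows that $\|\theta_{t+1}-\theta_t\|=O(1/t)$, that $\|\theta_t\|=O(\ln t)$, and that $\min_iq_i(\theta_t)=\ln t+O(1)$. So Theorem 2.2 applies. Every limit point of the bounded sequence $\theta_t/\ln t$ has $\min_iq_i=1$, and is therefore a KKT point. The increments of this sequence tend to zero, and it has finitely many limit points by Lemma B.3. Hence it converges. ∎

## D Proofs for Section 4.1

### D.1 Proof of Theorem 4.1

For $i\in S$, a parameter vector $p$ and $t\ge1$, define

$$\lambda_i(p,t)=\frac{\eta t}{n}e^{-q_i(p)},\qquad F(p,t)=\sum_{i\in S}\lambda_i(p,t)+\langle\theta^\star,p-\theta^\star\ln t\rangle.$$

If $p$ refines $\theta^\star$ and $g\in\partial q_i(p)$, then (F1) and (F2) give

$$\langle g,\theta^\star\rangle=1,\qquad\lambda_i(p,t)=\frac\eta n\exp\big(-\langle g,p-\theta^\star\ln t\rangle\big). \tag{7}$$

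We first show that the error in the KKT equation controls $F$.

**Lemma D.1.** Fix $0<\lambda_-<\lambda_+$. There are a finite set $\mathcal F\subset\mathbb R$ and constants $\delta,C>0$ with the following property. Suppose that $p$ refines $\theta^\star$ and that $\lambda_i(p,t)\in[\lambda_-,\lambda_+]$ for all $i\in S$. If $\omega\in\sum_{i\in S}\lambda_i(p,t)\,\partial q_i(p)$ satisfies $\|\omega-\theta^\star\|\le\delta$, then

$$\operatorname{dist}(F(p,t),\mathcal F)\le C\|\omega-\theta^\star\|^2.$$

*Proof.* It suffices to treat one pattern of $p$. The subspace $T=T(p)$ contains $p$ and $\theta^\star$. Let $\hat g_i$ be the projection of $\partial q_i(p)$ onto $T$, and define $J:T\to\mathbb R^S$ by $J\zeta=(\langle\hat g_i,\zeta\rangle)_{i\in S}$. Write $\lambda=(\lambda_i(p,t))_{i\in S}$. Projecting $\omega-\theta^\star$ onto $T$ gives

$$\|J^\top\lambda-\theta^\star\|\le\|\omega-\theta^\star\|.$$

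If the compact set $J^\top[\lambda_-,\lambda_+]^S$ does not contain $\theta^\star$, a small $\delta$ makes the claim vacuous. Otherwise, fix $\lambda^0\in[\lambda_-,\lambda_+]^S$ with $J^\top\lambda^0=\theta^\star$. Let $\rho=J(p-\theta^\star\ln t)$. By (7),

$$F(p,t)=f(\rho):=\sum_{i\in S}\Big(\frac\eta ne^{-\rho_i}+\lambda^0_i\rho_i\Big),\qquad\nabla f(\rho)=\lambda^0-\lambda.$$

The function $f$ is coercive and strictly convex, so it has a unique minimizer $\rho^0$ on $V=\operatorname{range}J$. We put $f(\rho^0)$ in $\mathcal F$.

The bounds on $\lambda$ place $\rho$ in a bounded box independent of $p$ and $t$. Enlarge the box to contain $\rho^0$. Since $f$ is strongly convex there,

$$0\le f(\rho)-f(\rho^0)\le C\|P_V(\lambda^0-\lambda)\|^2,$$

where $P_V$ is the projection onto $V$. The map $J^\top$ vanishes on $V^\perp$ and is injective on $V$. The right-hand side is therefore at most $C\|J^\top(\lambda^0-\lambda)\|^2\le C\|\omega-\theta^\star\|^2$. ∎

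Assume now that Item 1 holds or that $\theta^\star$ is nondegenerate. Steps 1–4 prove Item 2.

**Step 1: the potential decreases.** Let $t_0<t_1<\cdots$ be the endpoints of consecutive windows from Proposition 3.1, with $t_0$ large. Put $\tau_k=(t_{k+1}-t_k)/t_k=\Theta(t_k^{-1/2})$. Comparison with an integral gives, for every $b>0$,

$$\sum_{l\ge k}\tau_lt_l^{-b}=O(t_k^{-b}),\qquad\sum_{l<k}\tau_l\ge\ln(t_k/t_0). \tag{8}$$

For $i\notin S$ we have $q_i(\theta_t)/\ln t\to q_i(\theta^\star)>1$. We can therefore fix $\beta\in(0,\alpha/2]$ such that $te^{-q_i(\theta_t)}=O(t^{-\beta})$ for all $i\notin S$.

Consider the window that starts at $t=t_k$. Since $p_I/\ln t\to\theta^\star$, the points $p_I$ refine $\theta^\star$. Define

$$\omega_I=\sum_{i\in S}\lambda_i(p_I,t)g_{i,I},\qquad D_k^2=\sum_I\pi_I\|\omega_I-\theta^\star\|^2,\qquad F_k=tE_t+\langle\theta^\star,\xi_t\rangle.$$

By (4), (7) and the boundedness of $tE_t$, each of the following holds up to an error $O(t^{-\beta})$:

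$$\omega_I= tE_t\,v_I,\qquad\langle\omega_I,\theta^\star\rangle= tE_t,\qquad F(p_I,t)= F_k. \tag{9}$$

Using $\ln(1+\tau_k)=\tau_k+O(\tau_k^2)$, we can rewrite (5) and (6) as

$$\xi_{t_{k+1}}-\xi_{t_k}=\tau_k\Big(\sum_I\pi_I(\omega_I-\theta^\star)+O(t_k^{-\beta})\Big), \tag{10}$$

$$t_{k+1}E_{t_{k+1}}-t_kE_{t_k}=\tau_k\Big(t_kE_{t_k}-\sum_I\pi_I\|\omega_I\|^2+O(t_k^{-\beta})\Big).$$

Take the inner product of the first identity with $\theta^\star$ and add the second. On the right-hand side, use (9) to replace $t_kE_{t_k}$ by $\sum_I\pi_I\langle\omega_I,\theta^\star\rangle$. This completes a square:

$$F_{k+1}-F_k=-\tau_kD_k^2+O(\tau_kt_k^{-\beta}). \tag{11}$$

**Step 2: Lemma D.1 applies.** In each window, choose $I$ with $\|\omega_I-\theta^\star\|\le D_k$. The numbers $\lambda_i(p_I,t_k)$ are bounded above by some $\lambda_+$. We claim that they are bounded away from zero whenever $D_k$ is small enough.

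Under Item 1, this follows from (7). Under nondegeneracy, the compact set

$$\Big\{\sum_{i\in S}\lambda_ig_i:\ \lambda\in[0,\lambda_+]^S,\ \min_i\lambda_i=0,\ g_i\in\partial q_i(\theta^\star)\Big\}$$

has distance $d_0>0$ from $\theta^\star$. Deleting any one term of $\omega_I$ gives a point of this set. Hence $D_k\le d_0/2$ forces $\lambda_i(p_I,t_k)\ge d_0/(2G)$ for all $i\in S$.

In both cases, Lemma D.1 and (9) provide $\delta>0$ such that

$$D_k\le\delta\quad\Longrightarrow\quad\operatorname{dist}(F_k,\mathcal F)\le CD_k^2+Ct_k^{-\beta}. \tag{12}$$

**Step 3: the potential converges polynomially.** The errors in (11) are summable by (8), so $F_k$ has a limit $F_\infty\in[-\infty,\infty)$. If $\liminf_kD_k>0$, then (8) and (11) give $F_k\le C-c\ln t_k$. This is impossible, because $F_k\ge-\|\theta^\star\|\|\xi_{t_k}\|$ and $\xi_t=o(\ln t)$. Thus $\liminf_kD_k=0$, and (12) shows that $F_\infty\in\mathcal F$.

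Let $X_k=F_k-F_\infty$. For all large $k$,

$$X_k\le CD_k^2+Ct_k^{-\beta}.$$

If $D_k\le\delta$, this is (12), since $F_\infty$ is eventually the point of $\mathcal F$ nearest to $F_k$. If $D_k>\delta$, it holds because $X_k\to0$. Substituting into (11) gives

$$X_{k+1}\le(1-c\tau_k)X_k+C\tau_kt_k^{-\beta}.$$

Fix $\kappa$ with $0<2\kappa<\min\{c,\beta\}$. Since $(1+\tau_k)^{2\kappa}(1-c\tau_k)\le1$, for large $k$ we have

$$t_{k+1}^{2\kappa}[X_{k+1}]_+\le t_k^{2\kappa}[X_k]_++C\tau_kt_k^{2\kappa-\beta}.$$

The last term is summable, so $X_k\le Ct_k^{-2\kappa}$. Summing (11) from $k$ onward now yields

$$\sum_{l\ge k}\tau_lD_l^2=O(t_k^{-2\kappa}).$$

**Step 4: the offset converges polynomially.** The $\tau_k$ with $t_k\in[2^s,2^{s+1})$ sum to $O(1)$. By (10) and the Cauchy–Schwarz inequality,

$$\sum_{t_k\in[2^s,2^{s+1})}\|\xi_{t_{k+1}}-\xi_{t_k}\|\le\sum_{t_k\in[2^s,2^{s+1})}\tau_k\big(D_k+Ct_k^{-\beta}\big)=O(2^{-s\kappa}).$$

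Summing over $s$ shows that $\xi_{t_k}=\xi+O(t_k^{-\kappa})$ for some $\xi$. Within a window, $\xi_t$ moves by $O(t^{-1/2})$. This proves Item 2.

**Step 5: the remaining claims.** Item 2 implies Item 3 by subtraction. Item 3 and the bound $\|\xi_{t+1}-\xi_t\|=O(1/t)$ give $\xi_t-\xi_{\lfloor t/2\rfloor}=O(t^{-\min\{\kappa,1\}})$. Repeated halving then gives Item 1. The bound on $\gamma$ is Lemma B.2 applied to $(\theta_{2t}-\theta_t)/\ln2$.

For large $t$, the point $\theta^\star\ln t+\xi$ has a constant pattern and refines $\theta^\star$. By (7), the number $\lambda_i(\theta^\star\ln t+\xi,t)$ is eventually a constant $\lambda_i$. By Item 2 and (4), both $\lambda_i(\theta_t,t)$ and $\lambda_i(p_I,t_k)$ tend to $\lambda_i$. Take a subsequence along which $D_k\to0$ and the vectors $g_{i,I}\in\partial q_i(\theta^\star)$ chosen in Step 2 converge. Along it $\omega_I\to\theta^\star$, which gives (3) with these multipliers. ∎

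### D.2 Proof of Proposition 4.2

Fix $i$ and all inputs except $x_i$. Suppose that a KKT point $\theta^\star$ has $i\in S$ and a representation with $\lambda_i=0$. Then $\theta^\star$ is also a KKT point of the other $n-1$ examples. By Lemma B.3, it belongs to a finite list that does not depend on $x_i$.

For each member of the list without a plateau, the equation $y_i\Phi(\theta^\star;x_i)=1$ confines $x_i$ to a finite union of hyperplanes. The set of exceptional datasets is semialgebraic, hence measurable. By Fubini's theorem and a union over $i$, it has measure zero.

On a plateau, some affine piece of the network has slope $0$ and intercept $\pm1$. This is impossible without biases. With biases, (3) shows that the slope and intercept of every piece have the form $\sum_ic_i(x_i,1)$. A plateau thus gives $\sum_ic_ix_i=0$ and $\sum_ic_i=\pm1$, so the $x_i$ are linearly dependent. ∎

### D.3 Verification of Example 4.3

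By induction, $w_1=-w_2=(u_t,v_t)$ with $u_t\ge1$ and $v_t\ge0$, where

$$u_{t+1}-u_t=\frac\eta4e^{-u_t}\big(1+(1+\nu)e^{-\nu u_t-v_t}\big),\qquad v_{t+1}-v_t=\frac\eta4e^{-(1+\nu)u_t-v_t}.$$

The increments of $e^{u_t}$ are $\Theta(1)$, so $e^{u_t}=\Theta(t)$ and $U:=u_{2t}-u_t=\Theta(1)$. The increments of $e^{v_t}$ are then $\Theta(t^{-1-\nu})$, so $e^{v_t}$ is $\Theta(1)$ for $\nu>0$ and $\Theta(\ln t)$ for $\nu=0$. Accordingly, $V:=v_{2t}-v_t$ is $\Theta(t^{-\nu})$ or $\Theta(1/\ln t)$.

The limiting network is linear with weight vector $(1,0)$. The difference network is linear with weight vector $(U,V)$, and its robustness margin is $U/\sqrt{U^2+V^2}=1-\Theta(V^2)$. ∎

## E Proofs for the Two-Neuron Network

Let $x_1=r$ and $x_2=-r$, with labels $1$ and $-1$, and write $j'=3-j$. Let $u_j$ and $v_j$ be the pre-activations of neuron $j$ at $x_j$ and at $x_{j'}$. These four numbers are linear coordinates on the parameter space. Put

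$$A=1+r^2,\qquad B=1-r^2,\qquad q_j=[u_j]_+-[v_{j'}]_+,\qquad\ell_j=\frac\eta2e^{-q_j}.$$

A standard run starts at $u_j=-v_j=r|w_j(0)|>0$. While $u_1,u_2>0$, one step of GD is

$$u_j\leftarrow u_j+A\ell_j-B\sigma_j\ell_{j'},\qquad v_j\leftarrow v_j+B\ell_j-A\sigma_j\ell_{j'}, \tag{13}$$

where $\sigma_j\in[0,1]$ is the derivative of the ReLU at $v_j$.

### E.1 Proof of Theorem 4.4

Here $A=2$ and $B=0$. Each $v_j$ is a negative constant, and $U_j=e^{u_j}\ge1$ evolves by the map $\varphi(U)=Ue^{\eta/U}$. On $[1,\infty)$ we have

$$0\le\varphi'\le1,\qquad U+\eta\le\varphi(U)\le U+2\eta.$$

Hence $U_1-U_2$ keeps its sign and has absolute value at most $e^W$, while $U_j(t)\ge\eta t$. So $u_1(t)-u_2(t)$ keeps its sign and has absolute value at most $e^W/(\eta t)$. The increments $\Delta_j=u_j(2t)-u_j(t)$ therefore satisfy $|\Delta_1-\Delta_2|\le e^W/(\eta t)$.

For $t\ge e^W/\eta$ we have $U_j(t)\le3\eta t$, and so

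$$\Delta_j\ge\ln\big(1+\eta t/U_j(t)\big)\ge\ln(4/3)>1/4.$$

The difference network is $\frac{\Delta_1}2[x+1]_+-\frac{\Delta_2}2[1-x]_+$. Its only zero is $(\Delta_2-\Delta_1)/(\Delta_1+\Delta_2)$, whose absolute value is at most $2e^W/(\eta t)$. ∎

### E.2 Proof of Theorem 5.1 for $r\ge1$

Since $B\le0$, the $v_j$ stay negative and $u_j\leftarrow u_j+\frac{A\eta}2e^{-u_j}$. The increments of $e^{u_j}$ tend to $A\eta/2$, so $u_j(t)=\ln(A\eta t/2)+o(1)$. Neuron $j$ has moved from its initial position by $(u_j(t)-u_j(0))z_j/A$. Therefore

$$b_2-b_1\to\frac{r\,(w_1(0)+w_2(0))}A,\qquad w_1-w_2=\frac{2r}A\ln t+O(1).$$

Let $x^\star=(b_2-b_1)/(w_1-w_2)$. For large $t$ both neurons are active at $x^\star$, because $b_j\to\infty$ and $w_jx^\star$ is bounded. The network is nondecreasing, and strictly increasing near $x^\star$, so $x^\star$ is its only zero. Thus $r-\gamma(\theta_t)=|x^\star|$, which gives the claim. ∎

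### E.3 Proof of Theorem 5.1 for $r<1$

Now $0<B<1<A$. By (13), the coordinate $\psi_j=u_j-(B/A)v_j$ satisfies

$$\psi_j\leftarrow\psi_j+\chi\ell_j,\qquad\text{where }\chi=A-B^2/A>0. \tag{14}$$

**Step 1: the loss tends to zero.** We show by induction that $u_j>0$, $u_j>v_j$ and $q_j\ge-1$ for both $j$. These hold initially. They imply that $q_1+q_2\ge0$ and $\ell_j\le e/4<1$. Consider one step.

- The difference $u_j-v_j$ increases by $(A-B)(\ell_j+\sigma_j\ell_{j'})>0$.
- The new $u_j$ is at least $u_j+\ell_j-\ell_{j'}$. This is positive if $u_j\ge1$. If $u_j<1$, the inequalities $-q_{j'}\le q_j\le u_j$ bound it below by $u_j-\eta\sinh u_j>0$.
- The change in $q_j$ is at least $A\ell_j-2B\ell_{j'}\ge\ell_j-2\ell_{j'}$. So $q_j$ can decrease only if $q_j>q_{j'}-\ln2$, which together with $q_j\ge-q_{j'}$ gives $q_j>-\frac12\ln2$. If $q_{j'}\ge0$, the new value then exceeds $-\frac12\ln2-\frac12>-1$. If $q_{j'}=-s$ with $0<s\le1$, the new value is at least $s-e^s/2\ge-\frac12$.

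This completes the induction. The steps are bounded, and so is $\sum_j\ell_jq_j$. By (F1), it follows that $\|\theta_{t+1}\|^2\le\|\theta_t\|^2+C$, so $\|\theta_t\|=O(\sqrt t)$. Summing (14) gives $\sum_{s<t}\mathcal L(\theta_s)=O(\sqrt t)$. Hence $\inf_t\mathcal L(\theta_t)=0$.

**Step 2: the KKT point.** The constraints $q_j\ge1$ are equivalent to the convex constraints $[v_{j'}]_++1-u_j\le0$. A KKT point is therefore the unique feasible point of minimal norm. In our coordinates, (3) reads

$$u_j=A\lambda_j-B\sigma_j\lambda_{j'},\qquad v_j=B\lambda_j-A\sigma_j\lambda_{j'}.$$

These equations are solved by $u_j=1$, $v_j=0$, $\sigma_j=B/A$ and $\lambda_j=1/\chi$. This point $\theta^\star$ computes $x/r$ on $[-r,r]$, and $\gamma(\theta^\star)=r$. Every representation of it satisfies $\chi\lambda_j=\psi_j=1$, so it is nondegenerate. Theorem 4.1 now gives

$$\ell_j(t)=\frac{1+o(1)}{\chi t}.$$

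**Step 3: the breakpoints are pinned.** Since $0<B<A$, (13) shows that for large $t$ a nonzero $v_j$ moves in the direction of zero by at least $c/t$. Every step has size at most $C/t$. Thus

$$|v_j(t+1)|\le\max\{|v_j(t)|-c/t,\ C/t\}.$$

As $\sum_t1/t$ diverges, there are arbitrarily large $t$ with $|v_j(t)|\le2C/t$. The bound then persists, because $\max\{2C-c,C\}/t\le2C/(t+1)$ for large $t$. So $v_j(t)=O(1/t)$.

**Step 4: the rate.** We now have $q_j=\psi_j+O(1/t)$. By (14), the increments of $e^{\psi_j}$ are $\chi\eta/2+O(1/t)$, so $e^{\psi_j}=\chi\eta t/2+O(\ln t)$ for both $j$. Together with Step 3, this gives

$$\theta_t=\theta^\star\ln(\chi\eta t/2)+O\Big(\frac{\ln t}t\Big).$$

Dividing by $\ln(\chi\eta t/2)$ and applying Lemma B.2 yields $r-\gamma(\theta_t)=O(1/t)$. ∎

### E.4 Proof of Corollary 5.2

Let $r=1-\varepsilon$. By Step 1 above, ordinary GD on $\pm r$ keeps $u_j>v_j$ and $u_j>0$. The first inequality says that $w_1>0>w_2$. So the network is nondecreasing, and it is strictly increasing near $\pm r$. The unique worst-case perturbations of $\pm1$ are therefore $\pm r$ at every iteration, and the two runs coincide.

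By Theorem 5.1 and monotonicity, the network is positive on $(C/t,\infty)$ and negative on $(-\infty,-C/t)$ for large $t$. Its robustness margin on $\pm1$ is thus at least $1-C/t$. ∎
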